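# Sharp Step Counts for Greedy Recombination in Sobolev Kernel Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of steps taken by the *Greedy Recombination Interpolation Method* (GRIM) of Lyons and McLeod for kernel quadrature in $H^s(\mathbb T^d)$, $s>d/2$. We assume exact recombination, one new functional per step, and a kernel norm equivalent to the Sobolev norm with a fixed constant $\kappa>1$. When the data are the kernel sections, the worst case over kernels, targets and outputs of recombination has order $\varepsilon^{-\beta}$, where
$$\beta=\frac12\Big(\frac{d}{2s}+\frac{d}{2s-d}\Big).$$
The lower bound is attained by arbitrarily small perturbations of the periodic Matérn kernel. It persists when sections may be centred anywhere on the torus, although the Matérn kernel itself then needs only the optimal $O(\varepsilon^{-d/2s})$ steps. When the data form the unit ball of the reproducing kernel Hilbert space, GRIM is within a logarithmic factor of the sparsest rule for each individual target. For $s<d/2+1$ and large enough $\kappa$, this factor is necessary whatever recombination returns.

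## 1. Introduction

Kernel quadrature replaces a probability measure by one with few atoms that nearly reproduces its integrals over a *Reproducing Kernel Hilbert Space* (RKHS). *Recombination* [LL12] produces such rules with convex weights. Given $t$ test functions, it thins a discrete probability measure to at most $t+1$ atoms while preserving their integrals. The quality of the rule depends on the choice of test functions.

Hayakawa, Oberhauser and Lyons [HOL22] choose them from the spectrum of the kernel. For Sobolev smoothness $s$ in dimension $d$, their eigenvalue bound gives worst-case error $O(n^{1/2-s/d})$ with $n$ nodes; see also [Hay26]. The optimal order is $n^{-s/d}$. Neumayer, Schäfer and Ullrich [NSU26] reach it with positive weights by sampling and compression. Karvonen and Santin [KS26] reach it with signed weights by selecting nodes greedily. All these rates survive the passage to an equivalent norm.

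GRIM [LM22] selects the test functions greedily from a set $\Sigma$, called the *data*. It adds the function with the largest current error, recombines, and stops once every error is at most $\varepsilon$. Theorem 6.2 of [LM22] bounds the number of steps, whichever solutions recombination returns, by a geometric quantity that is then estimated by a packing number of $\Sigma$. The sequel [LM24] also relies on packing numbers. For kernel quadrature, [LM22] uses the sections $k_x=k(x,\cdot)$ as data in its analysis, and the RKHS unit ball in its experiments. We know of no published lower bound specific to GRIM.

For the Matérn kernel and a sufficiently dense support, the packing number of the sections is at least of order $\varepsilon^{-d/\min\{2s-d,1\}}$. The determinant method of reduced basis theory [DPW13, LS24] improves the step count to $O(\varepsilon^{-d/(2s-d)})$. In the other direction, some targets need order $\varepsilon^{-d/2s}$ nodes with any convex rule. Our main theorem shows that the worst case for GRIM is the geometric mean of the last two quantities. For example, when $d=s=1$ the exponent is $3/4$.

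| Data | Kernels | Worst-case order of the step count |
|---|---|---|
| Sections centred on the support, or anywhere | Equivalence constant $\kappa>1$ | $\varepsilon^{-\beta}$ |
| Sections centred anywhere | Periodic Matérn | $\varepsilon^{-d/2s}$ |
| RKHS unit ball | Equivalence constant $\kappa\ge1$ | $\varepsilon^{-d/s}$ |

The last two orders are optimal among all convex rules. The first two rows show that the rate of GRIM is not determined by the RKHS, since an arbitrarily small change of norm can alter the exponent.

The upper bounds exploit positivity: an accurate probability measure cannot put much more mass than the target in a small cube. This observation is classical for positive cubature rules [Rei00, BCCGST14]. We combine it with the partitions of Birman and Solomyak [BS67] and the determinant method. The main lower bound uses a Hadamard matrix to create many ways of being inaccurate, and a kernel for which each greedy step excludes at most one of them.

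Section 2 fixes the framework and Section 3 states the results. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2. Mathematical Framework & the Algorithm

Fix $d\ge1$ and $s>d/2$, and put $\gamma:=s-d/2$, so that $\beta=\frac d{4s}+\frac d{4\gamma}$. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ define
$$\|f\|_{H^s}^2:=\sum_{\xi\in\mathbb Z^d}(1+|\xi|^2)^{s}|\hat f(\xi)|^2,\qquad \Phi(x):=\sum_{\xi\in\mathbb Z^d}(1+|\xi|^2)^{-s}e^{2\pi i\xi\cdot x}.$$
The reproducing kernel of $H^s$ is the *periodic Matérn kernel* $\Phi(x-y)$.

For a signed measure $\rho$ we write $\rho(f):=\int f\,d\rho$, and $\|\rho\|$ denotes its norm in the dual space $H^{-s}$. For a symmetric kernel $k$ put $\|\rho\|_k^2:=\iint k\,d\rho\,d\rho$. Let $\mathcal K(\kappa)$ be the class of kernels such that
$$\kappa^{-1}\|\rho\|\le\|\rho\|_k\le\kappa\|\rho\|$$
for all finitely supported $\rho$. These are the kernels whose RKHS is $H^s$ with a $\kappa$-equivalent norm.

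A *target* is a probability measure $\mu$ with finite support $\mathcal X\subset\mathbb T^d$. For a finite set $L$ of functions, let $P(L)$ be the polytope of probability measures $\nu$ on $\mathcal X$ with $\nu(\sigma)=\mu(\sigma)$ for all $\sigma\in L$. Its vertices have at most $\#L+1$ atoms.

**GRIM.** Start from $u_0:=0$, and for $t=1,2,\dots$ do the following.

- (A) Choose $\sigma_t\in\Sigma$ maximising $|(\mu-u_{t-1})(\sigma)|$.
- (B) Let $u_t$ be a vertex of $P(\{\sigma_1,\dots,\sigma_t\})$.
- (C) Stop if $e_t:=\max_{\sigma\in\Sigma}|(\mu-u_t)(\sigma)|\le\varepsilon$.

A *run* is any sequence of such choices, and its *length* is the index at which it stops. This is the algorithm of [LM22, Theorem 6.2] with zero recombination error, except that we also allow infinite data.

We consider the RKHS unit ball $\Sigma_{\rm ball}$, for which $e_t=\|\mu-u_t\|_k$, and the sets
$$\Sigma_{\mathcal Z}:=\{k_x:x\in\mathcal Z\},\qquad \mathcal X\subset\mathcal Z\subset\mathbb T^d,\quad\mathcal Z\text{ closed}.$$
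The analysis in [LM22] takes $\mathcal Z=\mathcal X$. For a probability measure $u$ on $\mathcal X$, integrating $x\mapsto(\mu-u)(k_x)$ against $\mu-u$ gives
$$\|\mu-u\|_k^2\le2\max_{x\in\mathcal Z}|(\mu-u)(k_x)|.\tag{2.1}$$

**Remark 2.1.** Every vertex $u$ is a possible output of the elimination procedure in [LM22, Section 3], which moves along a basis of the null space of the constraints. If $u\ne\mu$, take $\mu-u$ as the first basis vector, so that the first move lands on $u$. Since $u$ is a vertex, each later null vector has a non-zero entry outside the support of $u$. Choosing its sign to make that entry positive gives a move of length zero.

## 3. Main Theoretical Results

In this section the positive constants $c,C,\varepsilon_1$ depend only on $s,d,\kappa$.

**Theorem 3.1 (Exact Order for Kernel Sections).** *Let $\kappa>1$ and $0<\varepsilon\le\varepsilon_1$.*

**(I)** *For every $k\in\mathcal K(\kappa)$, every target and every closed $\mathcal Z\supset\mathcal X$, each run with data $\Sigma_{\mathcal Z}$ has length at most $C\varepsilon^{-\beta}$.*

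**(II)** *There are $k\in\mathcal K(\kappa)$ and a target, both depending on $\varepsilon$, such that for every closed $\mathcal Z\supset\mathcal X$ some run with data $\Sigma_{\mathcal Z}$ has length at least $c\varepsilon^{-\beta}$. For $\mathcal Z=\mathcal X$ this run returns a measure with at least $c\varepsilon^{-\beta}$ atoms. However, some probability measure on at most $C\varepsilon^{-d/2s}$ points of $\mathcal X$ has error at most $\varepsilon$.*

The exponent cannot be lowered by fixing the kernel.

**Corollary 3.2 (A Single Kernel).** *Let $\kappa>1$, and let $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. There are one kernel $k\in\mathcal K(\kappa)$, accuracies $\varepsilon_i\to0$ and targets $\mu_i$ with supports $\mathcal X_i$ such that some run for $\mu_i$ with data $\Sigma_{\mathcal X_i}$ has length at least $\omega(\varepsilon_i)\varepsilon_i^{-\beta}$.*

**Theorem 3.3 (The Unperturbed Kernel).** *Let $k(x,y)=\Phi(x-y)$ and $0<\varepsilon\le1$. For every target, each run with data $\Sigma_{\mathbb T^d}$ has length at most $C\varepsilon^{-d/2s}$.*

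**Theorem 3.4 (Unit Ball Data).** *Let $0<\varepsilon\le1$ and $N:=\varepsilon^{-d/s}$, and consider runs with data $\Sigma_{\rm ball}$.*

**(I)** *For every $\kappa\ge1$, $k\in\mathcal K(\kappa)$ and target $\mu$, each run has length at most $CN$. If $1\le m\le N$ and some signed measure $\mu^*$ with at most $m$ atoms satisfies $\|\mu-\mu^*\|_k\le\varepsilon$, then each run has length at most $Cm\log(2N/m)$.*

**(II)** *Suppose $s<d/2+1$. There are $\kappa_0,m_0$, depending only on $s,d$, with the following property. Whenever $m_0\le m\le N$, there are $k\in\mathcal K(\kappa_0)$, a target $\mu$, and a probability measure $\mu^*$ with at most $m$ atoms, such that $\|\mu-\mu^*\|_k\le\varepsilon$ and every run has length at least $cm\log(2N/m)$.*

**Remark 3.5.** It is classical that if $\mu$ is uniform on a sufficiently fine grid, then every measure $\nu$ with $t$ atoms has $\|\mu-\nu\|\ge ct^{-s/d}$. This follows from (4.1) below, applied to a partition into about $2t$ equal cubes, at least half of which contain no atom. Together with (2.1), it shows that the orders $\varepsilon^{-d/2s}$ and $\varepsilon^{-d/s}$ above are optimal.

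**Remark 3.6.** The upper bounds and Theorem 3.4(II) hold for every choice of vertices, and hence for any number of the shuffles used in [LM22]. Theorem 3.1(II) and Corollary 3.2 use particular vertices. They limit any guarantee that, like that of [LM22], holds for all outputs of recombination. They make no claim about random outputs. We also leave open whether Theorem 3.3 holds with $\mathcal Z=\mathcal X$ for an arbitrary finite $\mathcal X$.

## 4. Convergence Analysis

### 4.1. Notation and Conventions

Constants $c,C$ may change from line to line. They depend only on $s,d$, and also on $\kappa$ when a kernel in $\mathcal K(\kappa)$ is involved. Put $a:=\min\{\gamma,1/2\}$, so that $H^s$ embeds in the Hölder space $C^a$. Fix an integer
$$r>3s+\frac{sd}{4\gamma}.$$

Let $\square:=[0,1)^d$. A *cube* is a set $Q=S_Q(\square)$, where $S_Q(x)=x_Q+h_Qx$ and $h_Q\le1/4$. Its *core* is $S_Q([\frac14,\frac34]^d)$. Fix smooth functions $\chi,\psi$ with values in $[0,1]$ such that

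- $\chi=1$ on $[\frac14,\frac34]^d$, and $\chi$ is supported in $(0,1)^d$;
- $\psi=1$ on $[-\frac12,\frac32]^d$, and $\psi$ is supported in $(-1,2)^d$.

Set $\chi_Q:=\chi\circ S_Q^{-1}$ and $\psi_Q:=\psi\circ S_Q^{-1}$.

Fix a set $Y\subset(\frac14,\frac12)^d$ on which interpolation by polynomials of degree less than $r$ is uniquely solvable. Let $I_Qf$ be the polynomial interpolating $f$ on $S_Q(Y)$. Define the measure $\Pi_Q\rho$ on $S_Q(Y)$ by $\Pi_Q\rho(f):=\int_QI_Qf\,d\rho$. It has total variation at most $C|\rho|(Q)$, and the same moments of degree less than $r$ as $\rho|_Q$.

We use four standard estimates.

**(S1)** For disjoint cubes $Q$ and $f\in H^s$,
$$\sum_Qh_Q^{-2\gamma}\|(f-I_Qf)\circ S_Q\|_{H^s(\square)}^2\le C\|f\|_{H^s}^2.$$
This is the Bramble–Hilbert lemma for real $s$ [DS80], rescaled and summed using superadditivity of the squared Sobolev seminorm.

**(S2)** For disjoint cubes of common side $h$ and functions $f_Q\in H^s(Q)$,
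$$\Big\|\sum_Q\chi_Qf_Q\Big\|_{H^s}^2\le Ch^{-2\gamma}\sum_Q\|f_Q\circ S_Q\|_{H^s(\square)}^2.$$
This follows by scaling for integer orders, and by interpolation for the others. Taking constant $f_Q$ and dualising gives
$$h^{2\gamma}\sum_Q\rho(\chi_Q)^2\le C\|\rho\|^2.\tag{4.1}$$

**(S3)** Let $\Phi=\sum_{j\ge0}\Phi_j$ be a smooth dyadic decomposition in frequency, and let $|x|$ be the distance from $x$ to $0$ in $\mathbb T^d$. Poisson summation and integration by parts give, for all $\alpha$ and $M$,
$$|\partial^\alpha\Phi_j(x)|\le C_{\alpha,M}\,2^{j(|\alpha|-2\gamma)}(1+2^j|x|)^{-M}.$$
In particular, $\Phi$ is smooth away from $0$.

**(S4)** For smooth $f$ and $0<h\le1$,
$$|\rho(f)|\le C\|\Phi*\rho\|_\infty\,h^{-2s}\sum_{|\alpha|\le r}h^{|\alpha|}\|\partial^\alpha f\|_{L^1}.$$
Indeed, $\rho(f)=\int(\Phi*\rho)\,Jf$, where $J$ is the Fourier multiplier $(1+|\xi|^2)^s$. Bound the $L^1$ norm of the $j$th dyadic piece of $Jf$ by $C2^{2sj}\|f\|_{L^1}$ when $2^jh\le1$, and by $C2^{(2s-r)j}\sum_{|\alpha|=r}\|\partial^\alpha f\|_{L^1}$ otherwise. Then sum over $j$.

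### 4.2. Supplementary Lemmata

The first lemma controls local averages at all scales at once.

**Lemma 4.1 (Local Averages).** *Summing over all dyadic cubes, $\sum_Qh_Q^{2\gamma}\rho(\psi_Q)^2\le C\|\rho\|^2$.*

*Proof.* Fix a dyadic side length $h$. Parseval's identity on the grid of corners, followed by Cauchy–Schwarz and the rapid decay of $\hat\psi$, gives
$$\sum_{h_Q=h}\rho(\psi_Q)^2=h^d\sum_{\xi'\bmod 1/h}\Big|\sum_{\xi\equiv\xi'}\overline{\hat\rho(\xi)}\,\hat\psi(h\xi)\Big|^2\le Ch^d\sum_\xi|\hat\rho(\xi)|^2|\hat\psi(h\xi)|.$$
Multiply by $h^{2\gamma}$ and use $\sum_hh^{2s}|\hat\psi(h\xi)|\le C(1+|\xi|^2)^{-s}$. ∎

**Lemma 4.2 (Moment Matching).** *Let $\rho$ be carried by finitely many disjoint dyadic cubes $Q$, and put $\Pi\rho:=\sum_Q\Pi_Q\rho$. Then*
$$\|\rho-\Pi\rho\|^2\le C\sum_Qh_Q^{2\gamma}|\rho|(Q)^2.\tag{4.2}$$
*If the cubes have a common side $h$, then also*
$$\|\Phi*(\rho-\Pi\rho)\|_\infty\le Ch^{2\gamma}\max_Q|\rho|(Q).\tag{4.3}$$

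*Proof.* We have $(\rho-\Pi\rho)(f)=\sum_Q\int_Q(f-I_Qf)\,d\rho$. The embedding $H^s(\square)\subset L^\infty$, Cauchy–Schwarz and (S1) give (4.2).

For (4.3), let $w_Q:=\rho|_Q-\Pi_Q\rho$. This measure annihilates polynomials of degree less than $r$. Taylor's theorem and (S3) therefore give
$$|\Phi_j*w_Q(x)|\le C2^{-2\gamma j}\min\{1,2^jh\}^r\,(1+2^j\operatorname{dist}(x,Q))^{-d-1}\,|\rho|(Q).$$
The distance factors sum over $Q$ to at most $C\min\{1,2^jh\}^{-d}$. Finally, $\sum_j2^{-2\gamma j}\min\{1,2^jh\}^{r-d}\le Ch^{2\gamma}$, since $r-d>2\gamma$. ∎

The next construction is that of [BS67].

**Lemma 4.3 (Adapted Partition).** *Let $\mu$ be a probability measure, $\lambda\in\{\gamma,2\gamma\}$ and $N\ge1$. There is a partition of $\mathbb T^d$ into at most $CN$ dyadic cubes, each satisfying $h_Q^\lambda\mu(\psi_Q)\le N^{-1-\lambda/d}$.*

*Proof.* Start with the dyadic cubes of side $1/4$, and repeatedly split every cube that violates the inequality into its $2^d$ children. Since $\sum_{h_Q=h}\psi_Q\le3^d$, at most $\min\{h^{-d},3^dh^\lambda N^{1+\lambda/d}\}$ cubes of side $h$ are split. These numbers decay geometrically on both sides of $h=N^{-1/d}$, and sum to at most $CN$. ∎

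The following lemma is where positivity enters. It bounds the fine-scale part of a residual in terms of the residual's own norm.

**Lemma 4.4 (Positive Residuals).** *Let $\mu$ be a probability measure, and let $\mathcal D$ be a partition of $\mathbb T^d$ into $D$ dyadic cubes. Put $w^2:=\sum_{Q\in\mathcal D}h_Q^{2\gamma}\mu(\psi_Q)^2$. For each integer $j\ge0$ there is a subspace $V_j\subset H^{-s}$ of dimension at most $j$ such that every probability measure $\nu$ satisfies*
$$\operatorname{dist}(\mu-\nu,V_j)\le C\Big(\frac D{j+1}\Big)^{\gamma/d}\big(\|\mu-\nu\|+w\big).$$

*Proof.* If $j<D\,\#Y$, take $V_j=\{0\}$. Otherwise let $i\ge0$ be the largest integer with $2^{id}D\,\#Y\le j$.

Put $\rho:=\mu-\nu$. Since $\mu$ and $\nu$ are non-negative,
$$|\rho|(Q)\le|\rho|(\psi_Q)\le2\mu(\psi_Q)+|\rho(\psi_Q)|.\tag{4.4}$$
Lemma 4.1 now gives $\sum_{Q\in\mathcal D}h_Q^{2\gamma}|\rho|(Q)^2\le C(w^2+\|\rho\|^2)$.

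Divide each $Q\in\mathcal D$ into $2^{id}$ equal cubes $R$, and let $V_j$ be spanned by the point masses on the sets $S_R(Y)$. Because $\sum_{R\subset Q}|\rho|(R)^2\le|\rho|(Q)^2$, estimate (4.2) gives
$$\operatorname{dist}(\rho,V_j)^2\le C2^{-2\gamma i}(w^2+\|\rho\|^2).$$
The claim follows from the maximality of $i$. ∎

The last lemma is a form of the determinant estimate in [DPW13]. We write $\operatorname{vol}(v_1,\dots,v_n)$ for the square root of the Gram determinant.

**Lemma 4.5 (Volume Bound).** *Let $v_1,\dots,v_n$ lie in a Hilbert space. Suppose that for each $j\ge0$ they all lie within $K(j+1)^{-\gamma/d}$ of one subspace of dimension at most $j$. Then $\operatorname{vol}(v_1,\dots,v_n)^{1/n}\le CKn^{-\gamma/d}$.*

*Proof.* Let $s_1\ge\dots\ge s_n$ be the singular values of the map $z\mapsto\sum z_iv_i$. The hypothesis gives $\sum_{i>j}s_i^2\le nK^2(j+1)^{-2\gamma/d}$. Taking $j=\lfloor i/2\rfloor$ yields $s_i\le K\sqrt n\,(i/2)^{-1/2-\gamma/d}$. Multiply over $i$ and use $n!\ge(n/\mathrm e)^n$. ∎

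### 4.3. Proofs of the Upper Bounds

Throughout this subsection $\rho_t:=\mu-u_t$.

*Proof of Theorem 3.1(I).* Write $\sigma_t=k_{x_t}$, and suppose that $e_1,\dots,e_n>\varepsilon$. Put $v_t:=\rho_t/\sqrt{e_t}$. The matrix
$$\big(\langle\delta_{x_{i+1}},v_t\rangle_k\big)_{i,t=1}^n$$
vanishes for $i<t$, and its diagonal entries are $\pm\sqrt{e_t}$. Hence, with volumes measured in $\|\cdot\|_k$,
$$\varepsilon^{n/2}\le\operatorname{vol}(\delta_{x_2},\dots,\delta_{x_{n+1}})\,\operatorname{vol}(v_1,\dots,v_n).\tag{4.5}$$

By (4.2) for uniform partitions, the point masses satisfy the hypothesis of Lemma 4.5 with $K=C$.

For the $v_t$, apply Lemma 4.3 with $\lambda=\gamma$ and $N=\varepsilon^{-d/2s}$. The resulting partition has $D\le CN$ and $w^2\le CN^{-1-2\gamma/d}=C\varepsilon$. By (2.1), $\|\rho_t\|+w\le C\sqrt{e_t}$. Lemma 4.4 therefore shows that the $v_t$ satisfy the hypothesis of Lemma 4.5 with $K=CN^{\gamma/d}$.

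Now (4.5) gives $\varepsilon^{1/2}\le CN^{\gamma/d}n^{-2\gamma/d}$. Thus $n\le CN^{1/2}\varepsilon^{-d/4\gamma}=C\varepsilon^{-\beta}$. ∎

*Proof of Theorem 3.3.* Apply Lemma 4.3 with $\lambda=2\gamma$ and $N=\varepsilon^{-d/2s}$. We obtain at most $CN$ cubes, each with $h_Q^{2\gamma}\mu(\psi_Q)\le\varepsilon$. It suffices to show that each contains a bounded number of selected centres.

Fix such a cube $Q$, of side $h$, and a step $t\ge1$ with $e:=e_t>\varepsilon$. Put $\rho:=\rho_t$ and $g:=\Phi*\rho$. Since $\mathcal Z=\mathbb T^d$, we have $\|g\|_\infty=e$. By (4.4) and (S4),
$$|\rho|(\psi_Q)\le Ceh^{-2\gamma}.\tag{4.6}$$
Decompose
$$g=\sum_{2^jh\le1}\Phi_j*\rho+\sum_{2^jh>1}\Phi_j*((1-\psi_Q)\rho)+\sum_{2^jh>1}\Phi_j*(\psi_Q\rho).$$

By (S3), and (S4) at scale $2^{-j}$, we have $|\nabla\Phi_j*\rho|\le Ce2^j$. So the first sum has gradient at most $Ce/h$.

For $x\in Q$, the function $(1-\psi_Q)\nabla\Phi_j(x-\cdot)$ vanishes within distance $h/2$ of $x$. By (S3) with $M$ large, and (S4) at scale $h$, its integral against $\rho$ is at most $Ceh^{-1}(2^jh)^{-1}$ in size when $2^jh>1$. So the second sum also has gradient at most $Ce/h$ on $Q$.

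For the third sum, use (4.6) together with
$$|\Phi_j(x-y)-\Phi_j(x'-y)|\le C2^{-2\gamma j}(2^j|x-x'|)^a.$$
Since $a<2\gamma$, the three estimates combine to give
$$|g(x)-g(x')|\le Ce\,(|x-x'|/h)^a\qquad(x,x'\in Q).$$

Now $g$ vanishes at $x_1,\dots,x_t$, while $|g(x_{t+1})|=e$. The selected centres in $Q$ are therefore $ch$-separated, and there are at most $C$ of them. ∎

*Proof of Theorem 3.4(I).* Here $\sigma_{t+1}$ represents the functional $\pm\langle\rho_t,\cdot\rangle_k/\|\rho_t\|_k$, so the residuals are pairwise orthogonal. Suppose that $e_1,\dots,e_n>\varepsilon$, and take any partition into $D$ dyadic cubes with $w\le C\varepsilon$. Lemmas 4.4 and 4.5, applied to the orthonormal vectors $\rho_t/e_t$, give $1\le C(D/n)^{\gamma/d}$. Hence $n\le CD$. Lemma 4.3 with $\lambda=\gamma$ supplies such a partition with $D\le CN$, which proves the first claim.

For the second claim, modify that construction by splitting $Q$ only if, in addition, $\psi_Q$ is non-zero at some atom of $\mu^*$. The number of split cubes of side $h$ is then at most
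$$\min\{h^{-d},\,3^dm,\,3^dh^\gamma N^{1+\gamma/d}\}.$$
The scales with $h^{-d}\le m$, and those with $h^\gamma N^{1+\gamma/d}\le m$, contribute $O(m)$ in total. There are $O(\log(2N/m))$ other scales. Thus $D\le Cm\log(2N/m)$. The same count for trees of bounded width appears in [IP11].

Each final cube satisfies either $h_Q^\gamma\mu(\psi_Q)\le N^{-1-\gamma/d}$ or $\mu(\psi_Q)=(\mu-\mu^*)(\psi_Q)$. Since $D\le CN$, Lemma 4.1 gives
$$w^2\le CN^{-1-2\gamma/d}+C\|\mu-\mu^*\|^2\le C\varepsilon^2.\qquad∎$$

## 5. Lower Bounds

### 5.1. Kernel Sections

We prove a localised statement from which both Theorem 3.1(II) and Corollary 3.2 follow.

**Proposition 5.1 (Slow Runs).** *Let $U\subset\mathbb T^d$ be open and non-empty, and let $\delta\in(0,1)$. The conclusions of Theorem 3.1(II) hold, with constants depending on $s,d,U,\delta$, for a target supported in $U$ and a kernel satisfying*
$$\big|\|\rho\|_k^2-\|\rho\|^2\big|\le\delta\|\rho\|^2\quad\text{for all }\rho.\tag{5.1}$$

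*Proof.* Translate so that $0\in U$, and fix $x_A\in U\setminus\{0\}$. All Fourier coefficients of $\Phi$ are positive, so $|\Phi(x)|<\Phi(0)$ for $x\ne0$. After decreasing $\delta$ we may assume that
$$|\Phi(x_A)|<(1-2\delta)\Phi(0).\tag{5.2}$$

We choose a large number $\Lambda$ depending only on $s,d$, and then small numbers $\ell,\theta,p$ in that order, with $\theta$ a power of two. None of them depends on $\varepsilon$. Finally we choose a dyadic mesh size $h$ that tends to zero with $\varepsilon$.

In this proof, constants without subscripts depend only on $s,d$. The notation $o(\cdot)$ refers to $h\to0$ with the other parameters fixed. It is uniform over points of the torus and measures of total variation at most $2$.

**Step 1: The points.** Put
$$\Omega:=[0,\theta)^d,\quad\Omega_1:=(-\theta,2\theta)^d,\quad\Omega_2:=[-3\theta,3\theta]^d,\quad x_*:=(-2\theta,0,\dots,0).$$
Then $\Omega_2\setminus\Omega_1$ is a neighbourhood of $x_*$. Divide $\Omega$ into $N:=(\theta/h)^d$ dyadic cubes $Q$ of side $h$, which we call *cells*. Set
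$$q:=\lfloor N^{1/(4\gamma)}\rfloor,\qquad n:=Nq^d,\qquad\tau:=ph^{2\gamma}/N=p\theta^{-d}h^{2s}.$$

Let $\mathcal Y:=\bigcup_QS_Q(Y)$. In each set $S_Q([\frac58,\frac34]^d)$ choose $2q^d$ points $z^+_{Q,l},z^-_{Q,l}$, for $1\le l\le q^d$, that are $ch/q$-separated. Let $\mathcal X_0$ consist of these points, $\mathcal Y$ and $x_*$. Let $\mathcal M_0$ be the space of signed measures on $\mathcal X_0$, and define a projection on $\mathcal M_0$ by
$$\Pi\rho:=\rho\{x_*\}\delta_{x_*}+\sum_Q\Pi_Q\rho.$$

Every $\rho\in\mathcal M_0$ satisfies
$$\|\Pi\rho\|\le C\|\rho\|,\qquad\sum_Q\rho(Q)^2\le Ch^{-2\gamma}\|\rho\|^2,\qquad\sum_{x\in\mathcal X_0}\rho\{x\}^2\le C(q/h)^{2\gamma}\|\rho\|^2.\tag{5.3}$$
The first bound follows from (S1), (S2) and the identity $\Pi\rho(f)=\rho\big(f+\sum_Q\chi_Q(I_Qf-f)\big)$. The second is (4.1) for the cells. The third is (4.1) for cubes of side $ch/q$ centred at the points of $\mathcal X_0$.

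**Step 2: The kernel.** Let $A$ be the cube of side $\ell$ centred at $x_A$. For small $\ell$ and $\theta$, the sets $A$ and $\Omega_2$ are disjoint and contained in $U$. In the core of $A$ choose disjoint cubes $A_0,A_1,A_2,A_3$ of side $\ell/10$.

Divide $A_2$ into $N$ equal cubes $R_Q$, indexed by the cells. Divide $A_3$ into $n$ equal cubes $R_{i,l}$, where $1\le i\le N$ and $1\le l\le q^d$. Let $S$ be the homothety taking the core of $A_1$ onto $\Omega_2$. Since $N$ is a power of two, there is an $N\times N$ matrix $(H_{iQ})$ with entries $\pm1$ and orthogonal rows.

For $\rho\in\mathcal M_0$ write $g:=\Phi*\Pi\rho$, so that $\|g\|_{H^s}\le C\|\rho\|$. Define
$$F_1\rho:=\chi_{A_1}\,(g\circ S-g(0)),\qquad F_2\rho:=h^{2\gamma}\sum_Q\rho(Q)\chi_{R_Q},$$
$$F_3\rho:=\frac{h^{2\gamma}}N\sum_{i,l}\Big(\sum_QH_{iQ}\big(\rho\{z^+_{Q,l}\}-\rho\{z^-_{Q,l}\}\big)\Big)\chi_{R_{i,l}}.$$
The term $F_3$ will detect $n$ separate kinds of error. The terms $F_1$ and $F_2$ will keep the greedy choice away from $\Omega_1$, where one section might constrain many of these errors at once.

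Fix a smooth function $\zeta$ that vanishes near $\overline\Omega$ and equals $1$ outside $\Omega_1$. Define linear maps from $\mathcal M_0$ to $H^s$ by
$$B_0\rho:=-\zeta\cdot\Phi*(\rho-\Pi\rho),\qquad B_1\rho:=\chi_A(I_Ag-g),$$
$$B:=B_0+B_1+\Lambda(F_1+F_2+F_3).$$
We estimate their operator norms in turn.

- Since $\Phi$ is smooth away from $0$, we have $\|g\|_{C^r(A)}\le C_U\|\rho\|$. Taylor's theorem and (S2) give $\|B_1\|\le C_U\ell^{r-\gamma}$.
- Apply (S1) on the cube $S(A_1)$, and note that $|g-g(0)|\le C\theta^a\|g\|_{H^s}$ there. With (S2) this gives $\|F_1\|\le C_\ell\theta^a$.
- By (S2) and (5.3), $\|F_2\|\le C_\ell(\theta/h)^\gamma h^{2\gamma}h^{-\gamma}=C_\ell\theta^\gamma$.
- By (S2), (5.3) and the orthogonality of the rows of $H$,
$$\|F_3\|\le C_\ell\Big(\frac{\theta q}h\Big)^\gamma\frac{h^{2\gamma}}N\sqrt N\Big(\frac qh\Big)^\gamma=C_\ell\,\theta^\gamma\frac{q^{2\gamma}}{\sqrt N}\le C_\ell\theta^\gamma.$$
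- The vanishing moments of $\rho-\Pi\rho$ on each cell give $\|B_0\rho\|_{H^s}\le C_\theta h^r|\rho|(\Omega)$. By Cauchy–Schwarz and (5.3), $|\rho|(\Omega)\le C(q/h)^s\|\rho\|$. Since $q\le h^{-d/(4\gamma)}$, the choice of $r$ gives $\|B_0\|=o(h^{2s})$.

Choosing $\ell$, then $\theta$, and finally $h$ small makes $\|B\|\le\delta/2$. Let $E$ be the orthogonal projection of $H^{-s}$ onto $\mathcal M_0$, and set
$$k(x,y):=\Phi(x-y)+(BE\delta_y)(x)+(BE\delta_x)(y).$$
Then $\|\rho\|_k^2=\|\rho\|^2+2\rho(BE\rho)$, which proves (5.1). Also $|k(x,y)-\Phi(x-y)|\le\delta\Phi(0)$, so $|k|\le2\Phi(0)$.

The functions $B_1\rho$ and $F_i\rho$ vanish outside $A$, and $B_0\rho$ vanishes on $\Omega$. Hence, for $\rho\in\mathcal M_0$,
$$\rho(k_x)=\Phi*\rho(x)+B\rho(x)+\rho\{x_*\}\,(B_0E\delta_x)(x_*).$$
We record three consequences:
$$\rho(k_x)=\Phi*\rho(x)+o(\tau)\qquad\text{for }x\notin A,\tag{5.4}$$
$$\rho(k_x)=I_Ag(x)+\Lambda\sum_{i=1}^3F_i\rho(x)+o(\tau)\qquad\text{for }x\text{ in the core of }A,\tag{5.5}$$
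$$\rho(k_x)=\Lambda F_3\rho(x)\qquad\text{if }\Pi\rho=0\text{ and }x\notin\Omega_1.\tag{5.6}$$
The last identity is exact, because $\Pi\rho=0$ forces $g=0$, $\rho\{x_*\}=0$ and $\rho(Q)=0$ for every cell.

**Step 3: The target.** Choose a finite subset $\mathcal N$ of the core of $A$ containing the centres of all the cubes $R_{i,l}$. Make it so dense that each $x$ in the core has some $x'\in\mathcal N$ with $\|k_x-k_{x'}\|_\infty\le\tau^2$.

Let $\mathcal X:=\mathcal X_0\cup\mathcal N$, and let $\mu'$ be any probability measure with support $\mathcal X$. With $\mu_{\mathcal Y}$ the uniform probability measure on $\mathcal Y$, define
$$\mu:=(1-p-\tau^4)\delta_{x_*}+p\,\mu_{\mathcal Y}+\tau^4\mu'.$$

For each pair $(i,l)$, let $z(Q)$ be $z^+_{Q,l}$ or $z^-_{Q,l}$ according to the sign of $H_{iQ}$, and put
$$w_{i,l}:=\frac{c_0p}N\sum_Q\big(\delta_{z(Q)}-\Pi\delta_{z(Q)}\big).$$
This measure has total mass zero. Each point of $\mathcal Y$ has $\mu$-mass at least $p/(N\,\#Y)$, and the weights of $\Pi\delta_{z(Q)}$ are bounded. So $\mu+w_{i,l}$ is a probability measure for a suitable $c_0=c_0(s,d)>0$.

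Since $\Pi w_{i,l}=0$, identity (5.6) and the orthogonality of the rows of $H$ give
$$w_{i,l}(k_x)=\Lambda c_0\tau\,\chi_{R_{i,l}}(x)\qquad\text{for }x\notin\Omega_1.\tag{5.7}$$

**Step 4: The first centre.** Fix a closed set $\mathcal Z\supset\mathcal X$. For $x\notin A$, (5.4) gives $k(x,x_*)=\Phi(x-x_*)+o(1)$. For $x\in A$, (5.2) gives $|k(x,x_*)|\le(1-\delta)\Phi(0)$ when $\ell$ and $\theta$ are small.

Hence there is $\Delta>0$, independent of $p$ and $h$, such that for small $h$
$$|k(x,x_*)|\le k(x_*,x_*)-\Delta\qquad\text{for all }x\notin\Omega_2\setminus\Omega_1.$$
Moreover, $|\mu(k_x)-k(x,x_*)|\le8p\Phi(0)$ once $\tau^4\le p$. Choose $p<\Delta/(16\Phi(0))$. Then the first selected centre $x_1$ lies in $\Omega_2\setminus\Omega_1$.

**Step 5: The later centres.** Suppose that $1\le t<n$ and that $x_1,\dots,x_t$ lie outside $\Omega_1$. We find a vertex $u_t$ for which $e_t>\tau$ and the next centre again lies outside $\Omega_1$.

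One of the $n$ cubes $R_{i,l}$ contains none of $x_1,\dots,x_t$. Let $x'$ be its centre. By (5.7), $\mu+w_{i,l}$ belongs to $P(\{k_{x_1},\dots,k_{x_t}\})$. Let $u_t$ be a vertex of this polytope maximising the linear function
$$\nu\longmapsto\nu(k_{x'})-\tau^{-2}\nu(\mathcal N).$$
Comparing with $\mu+w_{i,l}$, whose mass on $\mathcal N$ is at most $\tau^4$, gives
$$(u_t-\mu)(k_{x'})-\tau^{-2}u_t(\mathcal N)\ge\Lambda c_0\tau-\tau^2.$$
Since $k$ is bounded, it follows for small $h$ that
$$e_t\ge\tfrac12\Lambda c_0\tau\qquad\text{and}\qquad u_t(\mathcal N)\le C\tau^2.\tag{5.8}$$

Let $\rho$ be the restriction of $u_t-\mu$ to $\mathcal X_0$. By (5.8), $\rho(k_x)=(u_t-\mu)(k_x)+o(\tau)$ for all $x$. The choice of $\mathcal N$ then gives $|\rho(k_x)|\le e_t+o(\tau)$ throughout the core of $A$.

All the $F_i\rho$ vanish on $A_0$, so (5.5) bounds the polynomial $I_Ag$ by $e_t+o(\tau)$ there. Equivalence of norms on polynomials, which is invariant under scaling, bounds it by $Ce_t$ on all of $A$. The $F_i\rho$ have disjoint supports, so a second use of (5.5) gives
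$$\|F_1\rho\|_\infty+\|F_2\rho\|_\infty\le Ce_t/\Lambda.\tag{5.9}$$

In particular $|g-g(0)|\le Ce_t/\Lambda$ on $\Omega_2$. Positivity of $u_t$ gives $|\rho|(Q)\le|\rho(Q)|+2\mu(Q)$, and $h^{2\gamma}\mu(Q)\le2\tau$. Combining (4.3), (5.8) and (5.9), we obtain
$$\|\Phi*\rho-g\|_\infty\le C\big(\|F_2\rho\|_\infty+\tau\big)\le Ce_t/\Lambda.$$

Recall that $(u_t-\mu)(k_{x_1})=0$ and $x_1\in\Omega_2$. By (5.4), every $x\in\Omega_1$ therefore satisfies
$$|(u_t-\mu)(k_x)|\le|\Phi*\rho(x)-\Phi*\rho(x_1)|+o(\tau)\le C'e_t/\Lambda,$$
where $C'$ depends only on $s,d$.

We take $\Lambda>\max\{C',2/c_0\}$. Then $e_t>\tau$ by (5.8), and no centre in $\Omega_1$ attains the maximal error. This completes the induction.

**Step 6: Conclusion.** Given a small $\varepsilon$, let $h$ be the smallest dyadic number with $\tau\ge\varepsilon$. The run just constructed does not stop before step $n$. Up to constants depending on $s,d,U,\delta$, we have $N\asymp\varepsilon^{-d/2s}$ and
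$$n\asymp N^{1+d/(4\gamma)}\asymp\varepsilon^{-\beta}.$$
On the other hand, $(1-p)\delta_{x_*}+p\mu_{\mathcal Y}$ has $N\,\#Y+1$ atoms and error $O(\tau^4)$, which is at most $\varepsilon$.

Finally let $\mathcal Z=\mathcal X$. Distinct sections are linearly independent on $\mathcal X$ by (5.1). Fix $t$ sections and a set of fewer than $t$ points. The measures on $\mathcal X$ whose $t$ integrals can be reproduced on those points form a proper linear subspace. There are finitely many such subspaces, so we can choose $\mu'$ to make $\mu$ avoid all of them. Then $u_t$ has at least $t$ atoms at every step. ∎

*Proof of Theorem 3.1(II).* Apply Proposition 5.1 with $U=\mathbb T^d$ and $\delta=1-\kappa^{-2}$. ∎

*Proof of Corollary 3.2.* Choose balls $U_i$, $i\ge1$, and smooth functions $\phi_i$ with disjoint supports such that $\phi_i=1$ on $U_i$. Let $M_i\ge1$ bound the norm of multiplication by $\phi_i$ on $H^{-s}$.

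Apply Proposition 5.1 to $U_i$ with $\delta_i:=2^{-i}(1-\kappa^{-2})M_i^{-2}$, and let $c_i$ be the constant in its lower bound. Choose $\varepsilon_i\le1/i$ so small that the proposition applies and $\omega(\varepsilon_i)\le c_i$. With $k_i$ the resulting kernel, put
$$k(x,y):=\Phi(x-y)+\sum_i\phi_i(x)\phi_i(y)\big(k_i(x,y)-\Phi(x-y)\big).$$
Summing (5.1) shows that $k\in\mathcal K(\kappa)$. Since $k=k_i$ on $U_i\times U_i$, the slow run for $k_i$ with $\mathcal Z=\mathcal X_i$ is also a run for $k$. ∎

### 5.2. Unit Ball Data

*Proof of Theorem 3.4(II).* Here $0<\gamma<1$. Put $m_0:=4^d\,\#Y$, and let $c_1>0$ be a small constant. Let $h\le1/4$ be the smallest dyadic number with
$$D:=h^{-d}\le\min\{m/\#Y,\;c_1N\}.$$
If there is none, then $N$ is bounded and the claim is trivial. Otherwise $D\asymp m$.

Partition $\mathbb T^d$ into $D$ cubes $Q$ of side $h$, and put $\Pi:=\sum_Q\Pi_Q$. Let $\mu^*$ be uniform on $\mathcal Y:=\bigcup_QS_Q(Y)$. It has at most $m$ atoms.

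Fix $y\in Y$ and a sufficiently short non-zero vector $y'$. For an integer $T$ chosen below and $1\le l\le T$, define
$$z_{Q,l}:=S_Q(y+2^{-l}y'),\qquad v_{Q,l}:=(2^{-l}h)^{-\gamma}\big(\delta_{z_{Q,l}}-\Pi\delta_{z_{Q,l}}\big).$$
Let $\mathcal X$ consist of $\mathcal Y$ and these $n:=DT$ points. Every signed measure on $\mathcal X$ can be written as
$$\rho=\Pi\rho+\sum_{Q,l}b_{Q,l}(\rho)\,v_{Q,l},\qquad b_{Q,l}(\rho):=(2^{-l}h)^\gamma\rho\{z_{Q,l}\}.$$

Each $z_{Q,l}$ is at distance at least $c2^{-l}h$ from the rest of $\mathcal X$. Lemma 4.1, applied to dyadic cubes of comparable size containing these points, gives $|b(\rho)|\le C\|\rho\|$, where $|\cdot|$ is the Euclidean norm.

For the converse estimate we use the embedding $H^s\subset B^\gamma_{\infty,2}$ and the description of this Besov space by first differences when $0<\gamma<1$ [Tri83, Sections 2.7.1 and 2.5.12]. They give
$$\sum_l2^{2\gamma l}|f(y+2^{-l}y')-f(y)|^2\le C\|f\|_{H^s(\square)}^2.$$
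Apply this to $(f-I_Qf)\circ S_Q$, which vanishes at $y$, and sum using (S1). We obtain $\sum_{Q,l}v_{Q,l}(f)^2\le C\|f\|_{H^s}^2$, and hence $\|\rho-\Pi\rho\|\le C|b(\rho)|$.

It follows that
$$\|\rho\|_k^2:=\rho(1)^2+\|\Pi\rho-\rho(1)\mu^*\|^2+|b(\rho)|^2$$
is equivalent to $\|\rho\|^2$ for measures on $\mathcal X$, with constants depending only on $s,d$. Extend this inner product to $H^{-s}$ as an orthogonal sum with the original inner product on the orthogonal complement. Then $k(x,x'):=\langle\delta_x,\delta_{x'}\rangle_k$ lies in $\mathcal K(\kappa_0)$ for some $\kappa_0=\kappa_0(s,d)$.

Define
$$\mu:=\mu^*+\frac\varepsilon{\sqrt n}\sum_{Q,l}v_{Q,l},$$
so that $\|\mu-\mu^*\|_k=\varepsilon$. The mass of each point of $\mathcal Y$ changes by at most $C\varepsilon D^{-1/2}h^{-\gamma}2^{\gamma T}$. Thus $\mu$ is a probability measure with support $\mathcal X$ provided $2^{\gamma T}\le c(N/D)^{s/d}$. Take the largest such $T$. If $c_1$ is small enough, then $T\ge c\log(2N/m)$.

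The first functional selected by GRIM is a multiple of
$$\rho\longmapsto\langle\mu,\rho\rangle_k=\rho(1)+b(\mu)\cdot b(\rho).$$
Every $u_t$ therefore satisfies $b(\mu)\cdot b(u_t)=|b(\mu)|^2=\varepsilon^2$. All entries of $b(\mu)$ equal $\varepsilon/\sqrt n$, and $b(u_t)$ has at most $t+1$ non-zero entries. Cauchy–Schwarz gives $|b(u_t)|^2\ge\varepsilon^2n/(t+1)$, and so
$$e_t^2\ge|b(u_t)-b(\mu)|^2=|b(u_t)|^2-\varepsilon^2\ge\varepsilon^2\Big(\frac n{t+1}-1\Big).$$

This exceeds $\varepsilon^2$ whenever $t+1<n/2$. Every run thus has length at least $\max\{1,n/2-1\}\ge n/4\ge cm\log(2N/m)$. ∎
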